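# The Exact Confidentiality–Detectability Trade-off in Networked Control over Lossy Wireless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much confidentiality and attack detectability any defence can provide when an unstable linear Gaussian plant is stabilised through $b$-bit packets with i.i.d. losses and acknowledgements. The adversary overhears some sensor packets and all control inputs. It can forge sensor packets, but cannot jam or alter acknowledgements or inputs. The sensor and the controller share only a finite key. Confidentiality is measured by the rate $R$ of secretly delivered data. Detectability is measured by the exponent $\theta$ with which the probability of missing a replacement attack decays, down to an arbitrarily small floor. We characterise the achievable pairs $(\theta,R)$ in closed form, up to the boundary, over all encoders, controllers, watermarks and detectors. The two protections draw on one budget, which is replenished by packets that the receiver obtains and the adversary misses. The same region decides whether a saturated state cost can be kept bounded until the alarm under arbitrary packet tampering. When the two links are independent and equally reliable, the feasible fixed transmission energies form a bounded, possibly empty, interval. Thus too much energy defeats every defence.

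## I. INTRODUCTION

A wireless networked control system (NCS) is exposed to adversaries who listen and to adversaries who transmit. Mohammadi, Dey and Naha [1] asked how protection against one threat limits protection against the other. They analysed a particular encoder and a watermark-based CUSUM detector. In their design, raising the transmission energy speeds up detection. It also postpones the first *critical event*, that is, the first time $t_c$ at which the receiver obtains a packet that the eavesdropper misses.

This leaves open whether the conflict is fundamental and what the best balance is. Moreover, the attacker in [1] ignores what the eavesdropper hears, although a single radio can play both roles.

We answer these questions for packets of finite length and an adversary that both listens and forges. The central constraint is

$$
\frac{h+\theta+R}{\delta_u}+\kappa\,(\theta+R)\,\mathbb E[t_c]\le b .
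$$

Here $h$ is the sum of the logarithms of the unstable eigenvalue moduli and $\delta_u$ is the arrival probability. The factor $\kappa$ is the probability that a packet repeated until delivery is overheard. The first term is the cost of carrying control data, authentication and confidential data. The second is the cost of renewing the secret that the last two consume. The mean time to the critical event therefore limits detection in exactly the way it limits confidentiality.

### A. Related Work

**State Privacy.** State-secrecy codes use one critical event to make an eavesdropper's error diverge in remote estimation [2]. Wiese et al. [3] study related guarantees over finite-alphabet channels. Both works consider a passive adversary.

**Deception Attacks.** Physical watermarking was introduced in [4] and is combined with sequential detection in [5]. Intermittent and short authentication tags for control are analysed in [6], [7]. These analyses assume secret watermarks or secure cryptographic primitives.

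**Rate Limits and Authentication.** Data-rate theorems describe stabilisation without an adversary [8]–[10]. Simmons [11] and Maurer [12] bound forgery probabilities by information quantities. Lai et al. [13] use channel noise to protect an authentication key. Graves et al. [14] find the trade-off between message rate, authentication rate and key consumption for one block without feedback.

The closest result is that of Czap et al. [15], who determine the secret-message capacity of an erasure channel with public acknowledgements. For independent losses, setting $h=\theta=0$ in our constraint formally recovers their formula. Their model has neither a plant nor forged packets.

We borrow the balance between generated and consumed secrecy, and the saving from repeated packets, from [15]. The hypothesis-testing argument follows [11], [12]. We also use a zoom quantiser in the style of [8], the queueing viewpoint of [9], and privacy amplification [16].

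### B. Our Contributions

Under the model of Section II, we obtain the following results.

1. We find the achievable confidentiality–detectability region, up to its boundary, for vector plants and every moment order (Theorem 1). The converse covers arbitrary nonlinear and randomised defences, and accounts for what the control inputs disclose.
2. We construct a defence that attains the interior of this region forever from a finite key, with no false alarms.
3. We show that the same conditions decide, up to the boundary, whether the saturated cost of undetected tampering can be bounded (Theorem 2).
4. For independent, equally reliable links, we find the interval of feasible transmission energies. At high energy, the best detection exponent is inversely proportional to $\mathbb E[t_c]$ (Corollary 1).

### C. Organisation of the Paper

Section II gives the models and Section III the defence. Section IV states the results, which Section V illustrates. Section VI concludes, and the Appendix contains the proofs.

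### D. Notation

Logarithms are in base two unless written $\ln$. We write $H$ for entropy, $I$ for mutual information and $|\cdot|$ for the Euclidean norm or the size of a set. Also, $y^+=\max(y,0)$ and $y_{i:j}=(y_i,\dots,y_j)$.

## II. PRELIMINARIES: SYSTEM AND THREAT MODELS

### A. Plant Model

The plant is

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad t\ge0. \tag{1}
$$

**Assumption 1 (Plant).** The variables $x_0,w_t,v_t$, collectively called the plant noise, are independent, zero-mean and Gaussian. Each noise sequence is identically distributed, and $\operatorname{Cov}(w_t)\succ0$. The pair $(A,B)$ is stabilisable, $(A,C)$ is detectable, and the spectral radius $\rho$ of $A$ exceeds one.

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of modulus at least one, listed with multiplicity in order of decreasing modulus. Put

$$
h_0=0,\qquad h_j=\sum_{i\le j}\log|\lambda_i|,\qquad h=h_d .
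$$

We fix a moment order $\eta>0$. Mean-square stability corresponds to $\eta=2$.

### B. Lossy Channel Model

In slot $t$ the sensor sends $X_t\in\{0,1\}^b$. The indicators $\delta^u_t$ and $\delta^e_t$ equal one when the receiver and the adversary, respectively, obtain a packet. The value $\delta^u_t$ is acknowledged reliably and publicly.

**Assumption 2 (Losses).** The pairs $(\delta^u_t,\delta^e_t)$ are i.i.d. and independent of all other sources of randomness. Their means are $\delta_u,\delta_e$, and

$$
p_c:=\mathbb P\{\delta^u_t=1,\ \delta^e_t=0\}>0 .
$$

The two links may be correlated. We call a slot *critical* if $\delta^u_t=1$ and $\delta^e_t=0$. Let $t_c$ count the slots up to and including the first critical one. We use the quantities

$$
\mathbb E[t_c]=\frac1{p_c},\qquad \kappa:=\frac{\delta_e}{\delta_e+p_c}. \tag{2}
$$

### C. Encoder, Controller and Detector

The sensor and the receiver share a secret key of finitely many fair bits. They may also use public randomness $F$. The sensor holds a confidential payload $W$, which is a sequence of fair bits. The key, $F$, $W$, the plant noise and all private randomness are independent.

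A *defence* consists of two causal rules.

- The packet $X_t$ is any function of the key, $F$, $W$, $y_{0:t}$, the past acknowledgements and private randomness.
- The receiver observes $Z_t$, which is the delivered packet or an erasure. It draws $o_t=(u_t,a_t)$ from any conditional distribution given the key, $F$, $Z_{0:t}$ and $o_{0:t-1}$. Here $a_t=1$ denotes an alarm.

The second rule includes private watermarks and detectors that use them. For bookkeeping, the system continues to run after an alarm.

### D. Eavesdropping Model

The adversary knows the defence and $F$, and has unlimited computing power. It observes both loss indicators, every $X_t$ with $\delta^e_t=1$, and every $o_t$.

### E. Attack Model

An *attack* has a deterministic onset $\nu$, unknown to the defence. In each slot $t\ge\nu$, after overhearing or missing $X_t$, the adversary selects a map $\varphi_t:\{0,1\}^b\to\{0,1\}^b$. If $\delta^u_t=1$, the receiver obtains $\varphi_t(X_t)$. The choices may be adaptive and randomised. The identity map is allowed, so the adversary can wait for a favourable moment. It cannot change the losses, the acknowledgements or the applied inputs.

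A *replacement attack* cuts the sensor off. Each $\varphi_t$ is then constant and is chosen without using the packets sent by the sensor from time $\nu$ on. It may depend on everything overheard before $\nu$ and on all subsequent acknowledgements and receiver outputs.

## III. PROPOSED DEFENCE MECHANISMS

Fix targets $\theta>0$ and $R\ge0$. The defence has three parameters, chosen in this order: a small $\varepsilon>0$, a large block length $\ell$, and a large key length $\ell_0$. Block $k$ consists of slots $k\ell,\dots,(k+1)\ell-1$. Put $\beta=b\ell$.

### A. Quantiser and Controller

Split the state space into the stable subspace of $A$ and invariant subspaces $g=1,\dots,G$. Subspace $g$ has dimension $d_g$. The restriction $A_g$ has eigenvalues of modulus $2^{\alpha_g}$, where $\alpha_1>\dots>\alpha_G\ge0$. Authentication is scheduled as an additional mode, with $d_0=\eta$ and $\alpha_0=\theta/\eta$. Set

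$$
m_g=\lceil\ell(\alpha_g+\varepsilon)\rceil,\qquad m=\max(m_0,m_1),\qquad f_g=2^{m_g-3}.
$$

For large $\ell$ and $g\ge1$, we have $f_g\ge\max(1,\|A_g^\ell\|_\infty)$.

Let $x^u_{t+1}=Ax^u_t+Bu_t$ with $x^u_0=0$, and let $\xi_t=x_t-x^u_t$. Then $\xi_{t+1}=A\xi_t+w_t$. The sensor computes $x^u_t$ on the assumption that no packet was altered. It feeds $y_t-Cx^u_t$ to a stable linear observer of $\xi_t$. Let $\zeta_{g,n}$ be component $g$ of the observer state at time $n\ell$.

Each component is quantised as follows, with the subscript $g$ omitted. Start from $\hat\zeta_{-1}=0$ and range $z_0=1$, and put $e_n=\zeta_n-A^\ell\hat\zeta_{n-1}$.

- If $\|e_n\|_\infty\le z_n$, divide this cube into equal cells with $4f$ cells along each side, and encode the cell containing $e_n$. Let $\hat\zeta_n$ be $A^\ell\hat\zeta_{n-1}$ plus the centre of that cell, and set $z_{n+1}=\max(1,z_n/2)$.
- Otherwise, encode an overflow, and set $\hat\zeta_n=A^\ell\hat\zeta_{n-1}$ and $z_{n+1}=2fz_n$.

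Unused codewords are read as overflows. Each codeword fits into $m_g$ *digits* of $d_g$ bits. Codeword $n$ joins a first-in first-out queue for component $g$ at the start of block $n$.

Let $n_g(k)$ index the last codeword to have left this queue completely before block $k$, with $n_g(k)=-1$ if there is none. During block $k$, the receiver uses the codewords as received to compute

$$
\hat x_t=x^u_t+\sum_{g=1}^G A_g^{\,t-\ell n_g(k)}\hat\zeta_{g,n_g(k)},\qquad u_t=L\hat x_t, \tag{3}
$$

where $A+BL$ is stable.

### B. Defence Against Eavesdropping and Forgery

At the start of block $k$, each side holds a *record*: the key followed by all packets delivered in earlier blocks. The sensor records packets as sent, and the receiver records them as received.

The public randomness consists of independent, uniformly random functions $F_k$ from binary strings to $\{0,1\}^{2\beta}$. Each side applies $F_k$ to its record. The first $\beta$ of the resulting *hash bits* serve as tags, and the others as pads for $W$. The receiver raises an alarm whenever a delivered tag bit differs from its own.

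### C. Transmission Schedule

Both sides maintain a backlog level $Q_k$, with $Q_0=0$. In block $k$ the sensor sends the following, in order, until the block ends.

1. **Control data and tags.** It forms a string of $Q_k+m$ rounds. Round $r$ contains the next digit of each queue $g\ge1$ with $r>m-m_g$, or zeros if that queue is exhausted. Tags are inserted so that the first $r$ rounds contain $\lceil\eta(r-m+m_0)^+\rceil$ tag bits. The string is cut into packets, and the last is filled with zeros.
2. **Confidential data.** It sends $n_R=\lceil\ell(R+\varepsilon)/b\rceil$ packets containing the next undelivered bits of $W$, added modulo two to the pads.
3. **Random packets.** Each remaining slot carries a fresh uniformly random packet.

Packets of the first two kinds are repeated unchanged until acknowledged. At most $\beta$ bits are sent in a block, so the hash bits suffice.

Let $r_k$ be the number of complete rounds delivered. Only their digits leave the queues, and

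$$
Q_{k+1}=Q_k+m-r_k. \tag{4}
$$

The role of every transmitted bit depends only on the acknowledgements. By induction, each queue holds at most $Q_k$ digits just before codeword $k$ arrives. Hence

$$
n_g(k)\ge k-2-Q_k/m_g. \tag{5}
$$

## IV. STATISTICAL PERFORMANCE ANALYSIS

### A. Performance Metrics

In a stable loop, even the estimate zero has bounded error. The divergence criterion of [1] therefore cannot hold against every estimator. We measure confidentiality by the rate of data that reach the receiver in secret.

A finite key can be guessed with positive probability. We therefore allow a failure floor $1/\Lambda$, which must be arbitrarily small while the other constants stay fixed.

**Definition 1 (Achievability).** A pair $(\theta,R)$ is *achievable* if there is $K<\infty$ such that, for every $\Lambda\ge1$, some defence satisfies the following. The first three properties concern the attack-free system.

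- **(P1) Stability.** $\sup_t\mathbb E|x_t|^\eta\le K$.
- **(P2) False alarms.** $\mathbb P\{a_t=1\}\le1/\Lambda$ for all $t$.
- **(P3) Confidentiality.** After $N$ slots, the receiver decodes the first $\lfloor NR\rfloor$ bits of $W$ with error probability tending to zero as $N\to\infty$. For every $N$, the joint law of those bits and the adversary's observations is within total variation $1/\Lambda$ of the product of its marginals.
- **(P4) Detectability.** For every replacement attack, every onset $\nu$ and every $n$,
$$
\mathbb P\{\text{no alarm in }[\nu,\nu+n)\}\le K2^{-\theta n}+1/\Lambda .
$$

The key length may depend on $\Lambda$.

### B. The Confidentiality–Detectability Region

For $s>0$, define

$$
\Gamma(s)=-\frac s\eta\log\bigl(1-\delta_u+\delta_u2^{-\eta b/s}\bigr).
$$

**Theorem 1 (Trade-off region).** Let Assumptions 1 and 2 hold, and let $\theta>0$ and $R\ge0$. The pair $(\theta,R)$ is achievable if

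$$
h_j<\Gamma(j),\qquad j=1,\dots,d, \tag{6}
$$

$$
\theta+h_j<\Gamma(j+\eta),\qquad j=0,\dots,d, \tag{7}
$$

$$
\frac{h+\theta+R}{\delta_u}+\kappa(\theta+R)\,\mathbb E[t_c]<b. \tag{8}
$$

In that case the defence of Section III achieves it without false alarms. Conversely, every achievable pair satisfies (6)–(8) with $\le$ in place of $<$.

*Proof.* See Appendices B and C.

Condition (6) concerns stabilisation alone and is of the type studied in [10]. Condition (7) says that control and authentication must both survive bursts of losses. Condition (8) is the secrecy budget. When (6) holds, the supremum of the achievable exponents is

$$
\theta^\star(R)=\min\left\{\min_{0\le j\le d}\bigl(\Gamma(j+\eta)-h_j\bigr),\ \frac{\delta_ub-h}{1+\kappa\delta_u\mathbb E[t_c]}-R\right\}, \tag{9}
$$

provided this number is positive. Whenever the second term is active, each confidential bit per slot costs exactly one bit of detection exponent.

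**Remark 1.** The converse allows watermarks, while the defence uses none. Against this adversary, watermarking cannot enlarge the region, except possibly on its boundary.

**Remark 2.** The secrecy proof does not use the distribution of $W$. The payload may therefore consist of high-resolution measurements. Up to total variation $1/\Lambda$, the adversary then learns only what the control codewords reveal.

### C. Protection Against Arbitrary Tampering

The required speed of detection is set by the damage that an attack can cause before the alarm.

**Definition 2 (Secure stabilisability).** The plant is *securely stabilisable at rate $R$* if Definition 1 holds with (P4) replaced by the following requirement. For every attack, every onset $\nu$ and every $t$,

$$
\mathbb E\bigl[\min(|x_t|^\eta,\Lambda)\,\mathbf 1\{\text{no alarm in }[\nu,t)\}\bigr]\le K. \tag{10}
$$

This covers replay, bit flips, selective relaying and intermittent forgery.

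**Theorem 2 (Secure stabilisation).** Let Assumptions 1 and 2 hold, and put $\theta=\eta\log\rho$. The plant is securely stabilisable at rate $R$ if (6)–(8) hold, and only if they hold with $\le$.

*Proof.* See Appendix D.

### D. Dependence on Transmission Energy

As in [1], suppose that the links are independent and that each loses a packet with probability $q=\epsilon_0^E$. Here $E>0$ is a fixed transmission energy and $\epsilon_0\in(0,1)$. Condition (8) becomes

$$
\frac{h+\theta+R}{1-q}+\frac{\theta+R}{q(1-q^2)}<b. \tag{11}
$$

**Corollary 1 (Energy window).** Let Assumption 1 hold with this channel model.

(i) For each $\theta>0$ and $R\ge0$, there is a compact, possibly empty, interval of energies such that $(\theta,R)$ is achievable in its interior and not achievable outside it. Every feasible energy satisfies

$$
E\le\frac{\ln\bigl(b/(\theta+R)\bigr)}{\ln(1/\epsilon_0)} .
$$

The same holds for secure stabilisability, with $\theta=\eta\log\rho$.

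(ii) If $b>h$, then $\theta^\star(0)\,\mathbb E[t_c]\to b-h$ as $E\to\infty$.

*Proof.* See Appendix E.

**Remark 3.** In [1], detection improves with energy because the forger does not listen. Against a forger who listens, high energy deprives the sensor and the receiver of fresh shared secrets. Confidentiality and detectability then deteriorate together.

## V. NUMERICAL RESULTS

Take a scalar plant with $A=2$, and let $\eta=2$, $R=0$ and $q=e^{-E}$. The sufficient conditions of Theorem 2 reduce to

$$
q+(1-q)2^{-2b/3}<\frac14,\qquad \frac3{1-q}+\frac2{q(1-q^2)}<b .
$$

Solving these inequalities gives the following windows.

| Packet length $b$ | Energies permitting secure stabilisation |
|---|---|
| at most 12 | none |
| 13 | about 1.39 to 1.46 |
| 16 | about 1.39 to 1.80 |
| 32 | about 1.39 to 2.66 |

With 16-bit packets, the plant is securely stabilisable when both links deliver 80% of the packets. It is not when both deliver 90%.

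## VI. CONCLUSIONS

For finite packets, i.i.d. losses and a finite key, we have determined the balance between confidentiality and attack detectability up to its boundary. Both protections consume the secret supplied by critical events. For independent, equally reliable links, control imposes a lower limit on the transmission energy and security imposes an upper limit.

The results assume authentic acknowledgements and control inputs. They do not cover jamming or adaptive energy allocation. We have not optimised the constant $K$, the key length or the computational cost of the defence.

## VII. APPENDIX

### A. Auxiliary Lemmas

Assume (6)–(8) and consider the defence of Section III. The letter $c$ denotes a positive constant that may change between occurrences. It may depend on $\ell$, but not on $\ell_0$, the time or the attack. In this subsection, $O(\cdot)$ is uniform in $\ell$.

**Lemma 1 (Quantiser).** Without an attack, $z_{g,n}$ and $\xi_{g,n\ell}-\hat\zeta_{g,n}$ are functions of the plant noise. Their moments of each order are bounded uniformly in $n$.

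*Proof.* Omit $g$ from all quantities except $m_g$, and use the maximum norm. The observer error and $\omega_n=\zeta_{n+1}-A^\ell\zeta_n$ are Gaussian with bounded covariance.

Put $\chi_n=\max(1/2,\|e_n\|/z_n)$ and $\Pi_n=z_n\chi_n^{m_g}$. Let $\chi'_n=\chi_n/2$ after an overflow and $\chi'_n=1/2$ otherwise. In both cases,

$$
\chi'_n\ge\tfrac12,\qquad \chi_{n+1}\le\chi'_n+\frac{\|\omega_n\|}{z_{n+1}},\qquad z_{n+1}(\chi'_n)^{m_g}\le\tfrac12\Pi_n+1 .
$$

Define $\gamma>0$ by $(1+\gamma)^{m_g}=3/2$. If $\|\omega_n\|\le\gamma\chi'_nz_{n+1}$, then $\Pi_{n+1}\le\frac34\Pi_n+\frac32$. Otherwise $z_{n+1}\le2\|\omega_n\|/\gamma$ and $\chi_{n+1}\le(1+1/\gamma)\|\omega_n\|$. Thus, always,

$$
\Pi_{n+1}\le\tfrac34\Pi_n+c(1+\|\omega_n\|)^{m_g+1}.
$$

Minkowski's inequality bounds every moment of $\Pi_n$. Finally, $z_n$ and $\|\zeta_n-\hat\zeta_n\|\le\max(z_n,\|e_n\|)$ are at most $2^{m_g}\Pi_n$. ∎

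**Lemma 2 (Backlog).** For small $\varepsilon$ and large $\ell$,

$$
\mathbb E\,2^{\eta(Q_k-Q_j)}\le2\quad(0\le j\le k),\qquad \limsup_{k\to\infty}\frac1k\sum_{j<k}Q_j\le\frac1\eta\quad\text{a.s.}
$$

*Proof.* Let $N_k$ count the packets delivered in block $k$. Consider the nonempty sets $J$ consisting of an initial segment of $\{1,\dots,G\}$, with or without the index $0$. Write $d_J=\sum_{g\in J}d_g$. By (6) and (7), $\sum_{g\in J}d_g\alpha_g<\Gamma(d_J)$. Define the i.i.d. variables

$$
Y_k=\Bigl\lceil\max_J\frac{1+\sum_{g\in J}d_gm_g-bN_k}{d_J}\Bigr\rceil .
$$

For an integer $y<m$, the first $m-y$ rounds occupy at most $1+\sum_{g=0}^Gd_g(m_g-y)^+$ bits. The set $\{g:m_g>y\}$ is one of the sets $J$. If $Y_k<m$, taking $y=Y_k$ therefore gives at most $bN_k$ bits. Hence $r_k\ge\min(Q_k+m,\,m-Y_k)$, which is also trivially true if $Y_k\ge m$. By (4), $Q_{k+1}\le(Q_k+Y_k)^+$.

Since $\mathbb E\,2^{-\eta bN_k/s}=2^{-\eta\ell\Gamma(s)/s}$,

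$$
\mathbb E\,2^{\eta Y_k}\le O(1)\sum_J2^{\eta\ell\left[\varepsilon+\left(\sum_{g\in J}d_g\alpha_g-\Gamma(d_J)\right)/d_J\right]}\le\tfrac12
$$

for small $\varepsilon$ and large $\ell$.

Extend $(Y_k)$ to negative indices and put $\tilde Q_k=\sup_{i\le k}(Y_i+\dots+Y_{k-1})$, where the empty sum is zero. Then $Q_k-Q_j\le\tilde Q_k$ and $\mathbb E\,2^{\eta\tilde Q_k}\le\sum_{i\ge0}2^{-i}=2$. Jensen's inequality gives $\mathbb E\tilde Q_k\le1/\eta$. The ergodic theorem completes the proof. ∎

Let $\mu_k$ count the random packets sent in critical slots before block $k$. Let $\Delta_k$ count the distinct hash-bit positions used in packets overheard before block $k$. Define the *surplus*

$$
\sigma_k=\ell_0+b\mu_k-\Delta_k .
$$

These quantities depend only on the losses.

**Lemma 3 (Throughput and surplus).** For small $\varepsilon$ and large $\ell$, the payload is almost surely delivered at a long-run rate exceeding $R$. Moreover, there is $c_0>0$ such that

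$$
\mathcal G=\{\sigma_k\ge\ell_0/2+c_0k\ \text{ for all }k\}
$$

has probability tending to one as $\ell_0\to\infty$.

*Proof.* Block $k$ schedules at most $\bar n+(d+\eta)Q_k/b$ packets of the first two kinds, where

$$
b\bar n=\ell\bigl(h+\theta+R+O(\varepsilon)\bigr)+O(1).
$$

By (8), we can arrange that $\bar n<\delta_u\ell$. By Lemma 2, the long-run average number of these packets left undelivered is at most

$$
O(1)+\mathbb E(\bar n-N_k)^+=O(\sqrt\ell).
$$

The payload rate is thus at least $R+\varepsilon-O(\ell^{-1/2})>R$.

Given the receiver's losses, each delivered random packet is missed by the adversary independently with probability $p_c/\delta_u$. Hence, almost surely,

$$
\liminf_k\frac{b\mu_k}{k\ell}\ge\frac{p_c}{\delta_u}(\delta_ub-h-\theta-R)-O(\varepsilon+1/\ell).
$$

Given the past at its first transmission, a repeated packet is overheard with probability at most

$$
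\sum_{i\ge0}(1-\delta_e-p_c)^i\delta_e=\kappa .
$$

Block $k$ uses at most $\eta(m_0+Q_k)+1+bn_R$ hash bits. The strong law for bounded martingale differences and Lemma 2 give

$$
\limsup_k\frac{\Delta_k}{k\ell}\le\kappa(\theta+R)+O(\varepsilon+1/\ell)\quad\text{a.s.}
$$

By (8), $\liminf_k(b\mu_k-\Delta_k)/k\ge2c_0$ for some $c_0>0$. Therefore $\sup_k(c_0k-b\mu_k+\Delta_k)$ is almost surely finite. It does not depend on $\ell_0$, which proves the claim. ∎

We next relate the surplus to the adversary's uncertainty. Let $\Omega$ collect all losses, the plant noise, $W$ and the adversary's private randomness. In the attack-free run, fix $\Omega$, $F$ and the random packets sent in non-critical slots.

The record at the start of block $k$ is then an injective function of $\ell_0+b\mu_k$ fair bits. Everything the adversary has observed is determined by $\Delta_k$ hash bits. Given those bits, the record is uniform on the set $\mathcal S_k$ of consistent records. This set does not involve $F_k,F_{k+1},\dots$. It is the cell containing a uniform point in a partition with at most $2^{\Delta_k}$ cells. Consequently,

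$$
\mathbb E\bigl[\,|\mathcal S_k|^{-1}\bigm|\Omega\bigr]\le2^{-\sigma_k}. \tag{A.1}
$$

Put $\hat n_k=\lfloor(\ell_0/2+c_0k)/(20\beta)\rfloor$.

**Lemma 4 (Forgery).** Under any attack, let $\mathcal A_k$ be the event that the first altered delivered packet lies in block $k$. On $\mathcal G$, for $0\le n\le\hat n_k$,

$$
\mathbb P\{\mathcal A_k,\ \text{no alarm in blocks }k+1,\dots,k+n\mid\Omega\}\le2^{\,1-\eta(m_0n+Q_{k+1}-Q_{k+n+1})}. \tag{A.2}
$$

For a replacement attack with onset in block $k$, the bound also holds with $\mathcal A_k$ omitted.

*Proof.* The case $n=0$ is trivial. Let $\tau\le\beta n$ count the tag bits delivered in these $n$ blocks. By the schedule and (4),

$$
\tau\ge\eta\sum_{j=k+1}^{k+n}(r_j-m+m_0)=\eta(m_0n+Q_{k+1}-Q_{k+n+1}).
$$

It suffices to prove the bound $2^{1-\tau}$.

*Step 1 (conditioning).* Suppress the adversary's actions before block $k$. This does not change the run on $\mathcal A_k$. Let $S$ be the common record at the start of block $k$. Condition on the following:

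- $\Omega$ and $F_0,\dots,F_k$;
- all random packets except the critical ones before block $k$;
- the hash bits overheard before block $k$, and the whole value $F_k(S)$.

Then $S$ is uniform on a set $\mathcal S$, and the later functions remain independent and uniform. The argument for (A.1), with $2\beta$ further bits revealed, gives

$$
\mathbb E\bigl[|\mathcal S|^{-1/2}\bigm|\Omega\bigr]\le2^{\beta-\sigma_k/2}.
$$

*Step 2 (possible continuations).* Let $\psi=(\psi_1,\dots,\psi_n)$ be a candidate for the sensor's hash values in blocks $k+1,\dots,k+n$. Given the conditioning and $F$, simulate the run using $\psi$, with no alarms in those blocks. The simulation does not otherwise depend on $S$, because the controller (3) uses only the received codewords.

It determines the strings $\mathsf p(\psi)$ and $\mathsf p'(\psi)$ of packets delivered in blocks $k,\dots,k+n$, as sent and as received. Let $\mathsf p_i,\mathsf p'_i$ be their prefixes before block $k+i$. The event in (A.2) implies that, for some $\psi$ with $\mathsf p_1\ne\mathsf p'_1$, the following hold for every $i\le n$:

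- $F_{k+i}(S,\mathsf p_i)=\psi_i$;
- $F_{k+i}(S,\mathsf p'_i)$ begins with the tags that $\mathsf p'$ carries in block $k+i$.

*Step 3 (counting).* Fix any triple $(\psi,\mathsf p,\mathsf p')$ with $\mathsf p_1\ne\mathsf p'_1$. All the function arguments involved are distinct. The requirements therefore hold independently for different $S\in\mathcal S$, each with probability $2^{-2\beta n-\tau}$. The fraction of $\mathcal S$ satisfying them has mean absolute deviation at most $|\mathcal S|^{-1/2}$.

There are at most $2^{6\beta n}$ triples. The expected maximum fraction is thus at most $2^{-2\beta n-\tau}+2^{6\beta n}|\mathcal S|^{-1/2}$. Taking the maximum allows the adversary's choices to depend on $F$.

Summing over the $2^{2\beta n}$ values of $\psi$ and averaging bounds the probability by

$$
2^{-\tau}+2^{9\beta n-\sigma_k/2}\le2^{1-\tau},
$$

since $\sigma_k\ge20\beta n$.

Under a replacement attack, $\mathsf p'$ does not depend on $\psi$. Omitting $\psi$, $\mathsf p$ and the first requirement gives the same bound. ∎

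**Lemma 5 (Estimation error).** Let $t$ lie in block $k$, and let $j\le k$. Under any attack, if no delivered packet was altered before block $j$, then

$$
|x_t-\hat x_t|\le2^{\,Q_j+(m_1-2)(k-j)}\,\Xi_{j,t}.
$$

Here $\Xi_{j,t}$ depends only on the plant noise and the losses, and $\mathbb E[\Xi_{j,t}^\eta\mid\text{losses}]\le c$.

*Proof.* Fix $g\ge1$ and put $n=n_g(j)$. The codewords up to $n$ equal those of the attack-free run. By Lemma 1, the vector

$$
(2f_g)^{-(k-n)}\bigl(\xi_{g,t}-A_g^{\,t-\ell n}\hat\zeta_{g,n}\bigr)
$$

has bounded moments given the losses.

Whatever a later codeword $i$ contains, it adds to the estimate a correction of maximum norm at most $z_{g,n+1}(2f_g)^{i-n-1}$. Propagation to time $t$ multiplies this by at most $cf_g^{\,k-i}$. These corrections therefore total at most $c\,z_{g,n+1}(2f_g)^{k-n}$. By (5),

$$
(2f_g)^{k-n}\le c\,2^{\,Q_j+(m_1-2)(k-j)} .
$$

Sum over $g$ and add the stable component of $\xi_t$, which has bounded moments. ∎

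### B. Proof of Theorem 1: Sufficiency

*Step 1 (stability and false alarms).* The closed loop satisfies

$$
x_{t+1}=(A+BL)x_t-BL(x_t-\hat x_t)+w_t .
$$

Hence, for some $\gamma\in(0,1)$,

$$
|x_t|^\eta\le c|x_0|^\eta+c\sum_{s<t}\gamma^{t-s}\bigl(|x_s-\hat x_s|^\eta+|w_s|^\eta\bigr). \tag{B.1}
$$

Lemma 5 with $j=k$ and Lemma 2 give (P1). Without an attack, the two records agree and no alarm occurs. This gives (P2).

*Step 2 (confidentiality).* Decodability follows from Lemma 3. For a point $S$ uniform on $\mathcal S_k$, the variance of each output frequency under a random $F_k$ is at most $2^{-2\beta}/|\mathcal S_k|$. Thus the mean total variation distance of $F_k(S)$ from uniform is at most $2^\beta|\mathcal S_k|^{-1/2}$.

Replace the overheard hash bits, block by block, with independent fair bits. By (A.1), this changes the joint law of $\Omega$ and the adversary's observations, including $F$, by at most

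$$
\mathbb P(\mathcal G^c)+\sum_{k\ge0}2^{\,\beta-\ell_0/4-c_0k/2}
$$

in total variation. After the replacement, the observations are independent of $W$. The distance in (P3) is therefore at most twice this quantity, which tends to zero as $\ell_0\to\infty$.

*Step 3 (detectability).* Suppose that $\nu$ lies in block $k$. The interval $[\nu,\nu+N)$ contains blocks $k+1,\dots,k+n$, where $n=(\lfloor N/\ell\rfloor-1)^+$. Apply Lemma 4 with $\min(n,\hat n_k)$ and average using Lemma 2. Since $\eta m_0\ge\theta\ell$,

$$
\mathbb P\{\text{no alarm in }[\nu,\nu+N)\}\le4\cdot2^{2\theta\ell}\,2^{-\theta N}+4\cdot2^{-\theta\ell\hat n_0}+\mathbb P(\mathcal G^c).
$$

The last two terms total at most $1/\Lambda$ for large $\ell_0$. The constant $K$ does not depend on $\ell_0$, so $(\theta,R)$ is achievable. ∎

### C. Proof of Theorem 1: Necessity

Let $(\theta,R)$ be achievable with constant $K$. For each window length $n$, take a defence with $\Lambda$ sufficiently large in terms of $n$. Constants below do not depend on $n$, the defence or the window.

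*Step 1 (conditions (6) and (7)).* Represent the receiver's randomisation by an independent seed. Condition on the key, $F$, this seed and $\delta^u_{0:n-1}$. Let $k$ be the number of receptions in $[0,n)$. Let $M$ be the number of received packet sequences that raise no alarm in this window, replaced by one if there are none. Thus $1\le M\le2^{bk}$.

Apply (P4) to the attack that sends uniform packets. By (P2), the probability that no sequence is accepted is at most $n/\Lambda$. For large $\Lambda$,

$$
\mathbb E[M2^{-bk}]\le c\,2^{-\theta n}. \tag{C.1}
$$

Without an attack or an alarm, $x_n$ equals the open-loop state $\xi_n$ plus one of at most $M$ fixed vectors. The vector $\xi_n$ is independent of the conditioning and contains the independent summand $A^{n-1}w_0$. By Weyl's inequality, the product of the $j$ largest singular values of $A^{n-1}$ is at least $2^{(n-1)h_j}$. Hence $\xi_n$ lies in any given ball of radius $r$ with probability at most $c_1r^j2^{-nh_j}$.

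For $1\le j\le d$, choose $r=(2^{nh_j}/(2c_1M))^{1/j}$. With conditional probability at least $1/2$, either $|x_n|>r$ or an alarm occurs. Since $r$ is bounded in terms of $n$, (P1) and (P2) give $\mathbb E r^\eta\le2(K+1)$ for large $\Lambda$. That is,

$$
\mathbb E\,M^{-\eta/j}\le c\,2^{-\eta nh_j/j}. \tag{C.2}
$$

Recall that $\mathbb E\,2^{-\eta bk/s}=2^{-\eta n\Gamma(s)/s}$, and let $n\to\infty$. Using $M\le2^{bk}$ in (C.2) gives $h_j\le\Gamma(j)$. Using $M\ge1$ in (C.1) gives $\theta\le\Gamma(\eta)$. Finally, Hölder's inequality gives

$$
\mathbb E\,2^{-\frac{\eta bk}{j+\eta}}\le\bigl(\mathbb E[M2^{-bk}]\bigr)^{\frac\eta{j+\eta}}\bigl(\mathbb E\,M^{-\eta/j}\bigr)^{\frac j{j+\eta}}\le c\,2^{-\frac{\eta n(\theta+h_j)}{j+\eta}} .
$$

Thus $\theta+h_j\le\Gamma(j+\eta)$.

*Step 2 (setting for condition (8)).* Divide $[0,N)$ into windows $[\nu,\nu+n)$, and let $W$ now denote the first $\lfloor NR\rfloor$ payload bits. We write $\lesssim$ for an inequality whose error, divided by $N$, vanishes when first $N\to\infty$ and then $n\to\infty$. All information quantities refer to the attack-free run.

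Put $S_t=(\text{key},Z_{0:t-1})$ and $\mathcal R_t=(F,S_t,o_{0:t-1})$. Let $\mathcal E_t$ consist of $F$ and the adversary's observations before slot $t$. Let $\mathcal E_t^+$ also include the loss indicators of slot $t$ and the packet $X_t$ if it is overheard. Note that $\mathcal R_t$ is a function of $(S_t,\mathcal E_t)$.

The chain rules below use two facts. First, the current loss indicators are independent of the past, $X_t$, $W$ and all plant noise. Second, given $(\mathcal R_t,Z_t)$, the output $o_t$ is independent of these variables and of $\delta^e_t$.

Fano's inequality and the continuity of entropy in total variation turn (P3) into

$$
I(W;\mathcal R_N)\gtrsim NR,\qquad H(W\mid\mathcal E_N)\ge(1-1/\Lambda)\lfloor NR\rfloor-1\gtrsim NR. \tag{C.3}
$$

*Step 3 (two attacks).* Take $\Lambda\ge\max(n^2,2^{\theta n})$. A window is free of alarms with nominal probability at least $1-1/n$. Under a replacement attack starting at $\nu$, this probability is at most $(K+1)2^{-\theta n}$. By data processing, the relative entropy of the nominal law with respect to the attacked law is at least $\theta n-O(1)$, for any collection of variables that includes these alarms.

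First let the adversary send uniform packets, and compare the laws of $\mathcal R_{\nu+n}$. The receiver's rule is the same under both laws. The chain rule gives

$$
\delta_u\sum_{t=\nu}^{\nu+n-1}\bigl(b-H(X_t\mid\mathcal R_t)\bigr)\ge\theta n-O(1). \tag{C.4}
$$

Next put $T_t=(Z_s,o_s)_{\nu\le s<t}$. Let the adversary draw each forged packet from the nominal conditional law of $X_t$ given $(\mathcal E_\nu,T_t)$. This is a replacement attack, because the adversary knows its own packets, the acknowledgements and the receiver's outputs.

For the variables $(S_\nu,\mathcal E_\nu,T_{\nu+n})$, the relative entropy equals $\sum_tI(Z_t;S_\nu\mid\mathcal E_\nu,T_t)$. These terms are part of the chain-rule expansion of $I(S_\nu;T_{\nu+n}\mid\mathcal E_\nu)$. Therefore

$$
I(S_\nu;T_{\nu+n}\mid\mathcal E_\nu)\ge\theta n-O(1). \tag{C.5}
$$

*Step 4 (what stabilisation discloses).* Let $\pi$ be the spectral projection onto the strictly unstable subspace, and let $A_+$ be the restriction of $A$ to it. Use fixed coordinates on this subspace. For each window, define

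$$
\chi=\pi x_\nu+\sum_{i=0}^{n-1}A_+^{-i-1}\pi w_{\nu+i}.
$$

Let $V$ be the unit lattice cube containing $A_+^n\chi$ if $|\chi|\le n$, and a special symbol otherwise. By (P1), the special symbol has probability $o(1)$. Uniformly over windows,

$$
H(V)\le hn+o(n),\qquad H(V\mid W,S_\nu,\mathcal E_\nu)\ge hn-o(n),\qquad H(V\mid u_{\nu:\nu+n-1})=o(n). \tag{C.6}
$$

For the first bound, all possible cubes lie in the image under $A_+^n$ of a ball of radius $n+c$. Since $|\det A_+|=2^h$, there are at most $cn^d2^{hn}$ of them.

For the second, the fresh noise $w_\nu$ gives $\chi$ a bounded conditional density. Each cube thus has conditional probability at most $c2^{-hn}$.

For the third, $\pi x_{\nu+n}-A_+^n\chi$ is a function of the window's inputs. By (P1), $|\pi x_{\nu+n}|\le n$ with probability $1-o(1)$. The inputs then confine $V$ to $O(n^d)$ cubes, and Fano's inequality for lists applies.

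*Step 5 (room left for fresh randomness).* With $V$ belonging to the window of $t$, define

$$
G_t=H(X_t\mid W,S_t,\mathcal E_t,V).
$$

Then

$$
H(X_t\mid\mathcal R_t)\ge I(X_t;W\mid\mathcal R_t)+I(X_t;V\mid\mathcal R_t,W)+G_t .
$$

Multiply by $\delta_u$. Over $[0,N)$, the first terms on the right sum to $I(W;\mathcal R_N)$. Over each window, the second terms sum to $I(V;\mathcal R_{\nu+n}\mid\mathcal R_\nu,W)$, which is at least $hn-o(n)$ by (C.6). Together with (C.3) and (C.4), this gives

$$
\delta_u\sum_{t<N}G_t\lesssim N(\delta_ub-h-\theta-R). \tag{C.7}
$$

*Step 6 (leakage cannot exceed supply).* Define

$$
\Psi_t=H(W,S_t\mid\mathcal E_t,V),\qquad D_t=I(X_t;W,S_t\mid\mathcal E_t,V),\qquad U_t=I(o_t;W,S_{t+1}\mid\mathcal E_t^+,V).
$$

A critical slot adds $G_t$ to $\Psi_t$. An overheard packet subtracts $D_t$, and a packet lost on both links changes nothing. Publishing $o_t$ then subtracts $U_t$. With $V$ held fixed within a window,

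$$
\Psi_{t+1}-\Psi_t=p_cG_t-\delta_eD_t-U_t .
$$

At the start of the window, $\Psi_\nu\le H(W,S_\nu\mid\mathcal E_\nu)$. At its end, the adversary knows the inputs, so (C.6) gives

$$
\Psi_{\nu+n}\ge H(W,S_{\nu+n}\mid\mathcal E_{\nu+n})-o(n).
$$

Sum over windows. The initial entropy is at most $NR$ plus the finite key length. The final entropy is $\gtrsim NR$ by (C.3). Hence

$$
\sum_{t<N}(\delta_eD_t+U_t)\lesssim p_c\sum_{t<N}G_t. \tag{C.8}
$$

*Step 7 (both protections force leakage).* Let $O$ collect everything observed by the receiver or the adversary during a window. A packet reaches at least one of them with probability $\delta_e+p_c$. By the chain rule,

$$
\begin{aligned}
I(W,S_\nu;O\mid\mathcal E_\nu,V)
&=\sum_t\Bigl[(\delta_e+p_c)\,I(X_t;W,S_\nu\mid\mathcal E_t,Z_{\nu:t-1},V)+I(o_t;W,S_\nu\mid\mathcal E_t^+,Z_{\nu:t},V)\Bigr]\\
&\le\sum_t\bigl[(\delta_e+p_c)D_t+U_t\bigr].
\end{aligned}
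$$

By (C.6), $I(W,S_\nu;V\mid\mathcal E_\nu)=o(n)$. The left-hand side is therefore at least

$$
I(S_\nu;O\mid\mathcal E_\nu)+I(W;O\mid S_\nu,\mathcal E_\nu)-o(n).
$$

The first term is at least $\theta n-O(1)$ by (C.5). Over all windows, the second terms sum to $I(W;S_N,\mathcal E_N)\ge I(W;\mathcal R_N)\gtrsim NR$. Since $\kappa(\delta_e+p_c)=\delta_e$ and $\kappa\le1$,

$$
\kappa N(\theta+R)\lesssim\sum_{t<N}(\delta_eD_t+U_t). \tag{C.9}
$$

Combining (C.7)–(C.9) yields

$$
\kappa(\theta+R)\le\frac{p_c}{\delta_u}(\delta_ub-h-\theta-R),
$$

which is (8) with $\le$. ∎

### D. Proof of Theorem 2

*Necessity.* Under a replacement attack, the receiver's outputs do not depend on $w_\nu$. Thus $x_{\nu+n}$ is $A^{n-1}w_\nu$ plus a vector that, jointly with the alarms, is independent of $w_\nu$.

Some one-dimensional projection of $A^{n-1}w_\nu$ has standard deviation at least a constant times $\rho^n$. Conditionally on that vector and the alarms, $|x_{\nu+n}|\ge c\rho^n$ with probability at least $1/2$. By (10),

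$$
\mathbb P\{\text{no alarm in }[\nu,\nu+n)\}\le2Kc^{-\eta}\rho^{-\eta n}+2K/\Lambda .
$$

After enlarging $K$ and rescaling $\Lambda$, this is (P4) with $\theta=\eta\log\rho$. The converse of Theorem 1 applies.

*Sufficiency.* Use the defence of Section III with $\theta=\eta\log\rho$, so that $m_0=m_1=m$. Properties (P1)–(P3) are already proved. Fix an attack and define

$$
\mathcal B=\mathcal G^c\cup\bigcup_{j\ge0}\{\mathcal A_j,\ \text{no alarm in blocks }j+1,\dots,j+\hat n_j\}.
$$

By Lemmas 2–4,

$$
\mathbb P(\mathcal B)\le\mathbb P(\mathcal G^c)+4\sum_{j\ge0}2^{-\eta m\hat n_j}\le1/\Lambda
$$

for large $\ell_0$, uniformly over attacks.

Let $\mathcal N_s$ be the event that there is no alarm in $[\nu,s)$. Suppose that $s$ lies in block $k$, and let $j<k$. The event $(\mathcal A_j\cap\mathcal N_s)\setminus\mathcal B$ is empty unless $k-1-j\le\hat n_j$. In that case Lemma 4 bounds its conditional probability given $\Omega$ by

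$$
2^{\,1-\eta(m(k-1-j)+Q_{j+1}-Q_k)} .
$$

Every round now contains at least one bit, so $r_j\le\beta$ and $Q_{j+1}\ge Q_j-\beta$. The error bound in Lemma 5 is a function of $\Omega$. Multiplying its $\eta$th power by the probability bound cancels $Q_j$ and gives

$$
\mathbb E\bigl[|x_s-\hat x_s|^\eta\,\mathbf 1_{(\mathcal A_j\cap\mathcal N_s)\setminus\mathcal B}\bigr]\le c\,2^{-2\eta(k-j)}\,\mathbb E\,2^{\eta Q_k}\le2c\,2^{-2\eta(k-j)} .
$$

Sum over $j<k$. If no delivered packet was altered before block $k$, use Lemma 5 with $j=k$. Altogether,

$$
\mathbb E\bigl[|x_s-\hat x_s|^\eta\,\mathbf 1_{\mathcal N_s\setminus\mathcal B}\bigr]\le c .
$$

Since $\mathcal N_t\subseteq\mathcal N_s$ for $s<t$, (B.1) gives $\mathbb E[|x_t|^\eta\mathbf 1_{\mathcal N_t\setminus\mathcal B}]\le c$. The left-hand side of (10) is therefore at most $c+\Lambda\,\mathbb P(\mathcal B)\le c+1$. ∎

### E. Proof of Corollary 1

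Here $p_c=q(1-q)$ and $\kappa=1/(1+q)$, which gives (11). Its left-hand side is strictly convex on $(0,1)$ and diverges at both ends. Each $\Gamma(s)$ is continuous and strictly decreasing in $q$. The non-strict inequalities therefore define a compact, possibly empty, interval, and they are strict in its interior. They also force $q\ge(\theta+R)/b$. Theorems 1 and 2 now give (i).

As $q\to0$, we have $\Gamma(s)\to b$, $\kappa\to1$, $\delta_u\to1$ and $\mathbb E[t_c]\to\infty$. If $b>h$, then (6) eventually holds and the second term of (9) is the minimum at $R=0$. This gives (ii). ∎
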